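# An Exact Noise Law in the Nonlinear Spectral Domain for Optical Fibre Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise models for the nonlinear Fourier transform in a fibre with distributed amplification are perturbative, and their statistics depend on the signal. We ask whether some spectral quantity obeys an exact law that does not. The scattering vector $(a,b)$ is such a quantity. Let the noise be injected in a finite time window, let its correlation time tend to zero, and let $\sigma^2$ be the noise variance of the corresponding linear channel. For every Schwartz input, distance, noise level and real spectral parameter, the mean of $(a,b)$ is attenuated by $e^{-\sigma^2/2}$, and its noise power is $1-e^{-\sigma^2}$. No even moment of its error exceeds that of the linear channel. Explicit error bounds cover finite noise bandwidth. These results follow from an area law for the Lax pair. Among smooth functions of $(a,b)$, only the affine ones have a drift determined by $(a,b)$. We also obtain a mean law for periodic dual-polarisation signals, and the eigenvalue bias of $N$-solitons for weak noise at a fixed distance. For a soliton in a wide window, the eigenvalue drifts at $1/3$ of the noise intensity, whereas the standard non-Gaussian model has $1/2$.

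## I. Introduction

A signal in an optical fibre with ideal distributed amplification is subject to dispersion, the Kerr effect and amplifier noise at the same time. In normalised units, it obeys the stochastic nonlinear Schrödinger equation

$$
jq_z=q_{tt}+2|q|^2q+j\epsilon G(t,z),\qquad 0\le z\le L, \tag{1}
$$

where $j=\sqrt{-1}$ and $G$ is circularly symmetric white Gaussian noise. When $\epsilon=0$, the nonlinear Fourier transform (NFT) diagonalises (1). This is the basis of nonlinear frequency division multiplexing [2]. To assess such a system, one has to know what the noise does to the spectral data.

Most answers rest on first order perturbation theory [3]. It has given the statistics of a soliton [4], capacity bounds for soliton amplitude modulation [5], and the covariances of general discrete spectra [6], [7]. More recently it has given a channel model for modulating the scattering coefficient $b$ [8], and a low noise formula for the spectral efficiency [9]. In all these models the noise depends on the signal.

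The exact results known to us concern noise that is added only once. Wahls [10] computed the mean and covariance of the discrete-time scattering vector of a known signal in white noise. Deya [11] treats moments of the transfer matrix of a white noise potential. Neither covers noise that enters along the fibre and mixes nonlinearly with the signal.

Zhang and Chan [1] modelled the noise in a discrete spectral amplitude by splitting the fibre into short segments, each consisting of a noise injection followed by noiseless propagation. To concatenate the segments, they kept only the noise inherited from the eigenvalue. For a soliton they then used the reduced equation of [4], in which the imaginary part of the eigenvalue has the Itô advection term $\epsilon^2/2$.

This suggests a question that does not appear to have been asked. *Is there a spectral quantity for which the segments can be concatenated with nothing discarded, and with a result that does not depend on the rest of the signal?* We show that the pair $(a,b)$ is such a quantity. We then use it to compute the advection term of the actual eigenvalue.

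Section II summarises the results, and Section III fixes the model. Section IV proves the noise law. Section V treats $N$-solitons. Section VI discusses uniqueness and dual polarisation, and Section VII concludes. A stability lemma is proved in the Appendix.

## II. Contributions

We give the noise a correlation time $h$ and let $h\to0$. The noise energy diverges in this limit, and we do not construct a limiting waveform. We prove instead that the spectral statistics in question converge.

The main result is Theorem 2, which gives the mean and noise power of $(a,b)$ and bounds its higher moments. It requires noise confined to a finite time window, so that the NFT exists. It requires no smallness of the noise, the power or the distance. It follows from an area law, Theorem 1, which also holds for periodic signals in stationary noise. Corollary 1 deduces a rate per subcarrier that, in the white noise limit, other users cannot degrade.

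Theorem 3 gives the eigenvalue bias of an $N$-soliton at a fixed distance, as $\epsilon$ and $h$ tend to zero at arbitrary relative rates. Theorem 4 shows that no smooth non-affine function of $(a,b)$ has a drift determined by $(a,b)$. Theorem 5 extends the mean law to periodic signals with several polarisations.

Three ideas have precedents. Applying Itô's formula to integrals of motion is familiar from [12]. Holmer and Zhang [13] showed, for the Korteweg–de Vries equation with smooth multiplicative noise, that an eigenvalue drifts differently from a fitted soliton parameter. Area laws for connections with white noise curvature are classical in two-dimensional Yang–Mills theory [14], where the noise is isotropic in the Lie algebra. Here the noise occupies two of three directions, and these directions depend on the solution of (1).

## III. Preliminaries

### A. The Channel

The signal $q$ is a row vector in $\mathbb C^m$, and $m=1$ unless stated otherwise. We consider two settings.

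* **(W) Windowed noise.** The input is a Schwartz function. The window $\chi$ is smooth, nonzero and supported in $\mathcal W=[-T/2,T/2]$, and $0\le\chi\le1$.
* **(P) Periodic signals.** The input is smooth and $T$-periodic, $\chi\equiv1$, and $\mathcal W$ is one period.

Fix a smooth even probability density $\kappa$ supported in $[-1/2,1/2]$, and put $c=\kappa*\kappa$ and $c_h(t)=c(t/h)/h$, where $0<h<T/2$. We filter white noise by $\kappa(t/h)/h$ and multiply it by $\chi$. Its covariance becomes

$$
C(t,s)=\chi(t)\chi(s)c_h(t-s)\ge0,
$$

with $c_h$ periodised in (P). Equation (1) then means

$$
\mathrm dq=\mathcal N(q)\,\mathrm dz+\epsilon\sum_np_n\,\mathrm dW_n,\qquad \mathcal N(q)=-j(q_{tt}+2|q|^2q). \tag{2}
$$

The $W_n$ are independent real Brownian motions, and

$$
\sum_np_n(t)^\dagger p_n(s)=C(t,s)I_m,\qquad \sum_np_n(t)^{\mathrm T}p_n(s)=0. \tag{3}
$$

Equation (2) has a unique global $H^1$ solution; see [15] for (W). The standard argument uses a contraction in the algebra $H^1$ and Itô's formula for the energy and the Hamiltonian. It applies equally to (P) and to every $m$. Smoothness and polynomial decay persist by Gronwall's inequality.

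For a smooth functional $F$, with real Fréchet derivative $DF$, Itô's formula reads

$$
\mathrm dF=DF[\mathcal N(q)]\,\mathrm dz+\epsilon^2\mathcal A_hF\,\mathrm dz+\epsilon\sum_nDF[p_n]\,\mathrm dW_n,\qquad \mathcal A_hF\triangleq\tfrac12\sum_nD^2F[p_n,p_n].
$$

We call $\epsilon^2\mathcal A_hF$ the advection term of $F$.

Let $\mathcal E=\|q(\cdot,0)\|_2^2$. Itô's formula gives $\mathrm E\|q(\cdot,z)\|_2^2\le\mathcal E+m\epsilon^2zTc(0)/h$. By the Cauchy–Schwarz inequality,

$$
e_h\triangleq h\Big(1+\int_{\mathcal W}|q|\,\mathrm dt\Big)\quad\text{satisfies}\quad \mathrm Ee_h\le h\big(1+\sqrt{T\mathcal E}\big)+\epsilon T\sqrt{mc(0)Lh}. \tag{4}
$$

This is the only quantitative estimate of the waveform that we need.

### B. The Lax Pair

Let $J=\mathrm{diag}(1,-I_m)$ and

$$
P[q]=\begin{pmatrix}0&q\\-q^\dagger&0\end{pmatrix},\qquad A=-j\lambda J+P,\qquad V=2j\lambda^2J-2\lambda P+jJP^2-jJP_t,
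$$

where $P=P[q]$. Direct multiplication gives

$$
V_t-[A,V]=P[\mathcal N(q)]. \tag{5}
$$

The transfer matrix $M(t,s)$ solves $\partial_tM=AM$ with $M(s,s)=I$. Since $P$ is skew-Hermitian, for $s\le t$ we have

$$
\|M(t,s)\|\le e^{|\mathrm{Im}\lambda|(t-s)},\qquad \|M(t,s)-I\|\le e^{|\mathrm{Im}\lambda|(t-s)}\int_s^t(|\lambda|+|q|). \tag{6}
$$

For $m=1$ and real $\lambda$, we have $A,V\in su(2)$ and $M\in SU(2)$.

### C. The Nonlinear Fourier Transform

The following facts are standard [2], [16]. For real $\lambda$, the scattering matrix

$$
S=\lim_{t\to\infty}e^{j\lambda tJ}M(t,-t)e^{j\lambda tJ}\in SU(2)
$$

has first column $(a,b)^{\mathrm T}$. In the absence of noise, the unit vector

$$
X(z)\triangleq\big(a(\lambda,z),\ e^{4j\lambda^2z}b(\lambda,z)\big)^{\mathrm T}
$$

does not depend on $z$.

For $\mathrm{Im}\lambda\ge0$, write the Jost solutions of $\phi_t=A\phi$ as $e^{-j\lambda t}u$ and $e^{j\lambda t}r$, with $u(-\infty)=(1,0)^{\mathrm T}$ and $r(+\infty)=(0,1)^{\mathrm T}$. They are analytic in the upper half plane $\mathbb C^+$, and $a=\det(u,r)$. The identity $\partial_t|u|^2=-4\,\mathrm{Im}\lambda\,|u_2|^2$ and its counterpart for $r$ give

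$$
|u|\le1,\qquad|r|\le1,\qquad\int|u_2|^2\,\mathrm dt\le\frac1{4\,\mathrm{Im}\lambda}. \tag{7}
$$

The eigenvalues $\zeta_k=\alpha_k+j\beta_k$ are the zeros of $a$ in $\mathbb C^+$. The norming constants $b_k$ are defined by

$$
u(t,\zeta_k)=b_ke^{2j\zeta_kt}r(t,\zeta_k). \tag{8}
$$

In the absence of noise, $\partial_zb_k=-4j\zeta_k^2b_k$. The spectral amplitudes are $Q^{(c)}=b/a$ and $Q^{(d)}=b_k/a'(\zeta_k)$.

An $N$-soliton has $b\equiv0$ on $\mathbb R$ and $a=\prod_{k=1}^N(\lambda-\zeta_k)/(\lambda-\zeta_k^*)$, with distinct $\zeta_k$. Its $u$ and $r$ are rational in $\lambda$, and the matrix $(u,r)$ equals $I+O(1/|\lambda|)$.

### Notations

Matrix norms are operator norms, and $\dagger$ is the conjugate transpose. The input is deterministic except in Corollary 1.

## IV. An Exact Channel Law for the Scattering Data

### A. Modelling Methodology

The first lemma computes the effect on the transfer matrix of the two phases in one fibre segment. For a block matrix $Y$ with a $1\times1$ upper left block, define

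$$
\Theta(Y)=\mathrm{diag}(\mathrm{tr}\,Y_{22},\ Y_{11}I_m).
$$

The key fact is that $\Theta(I)=I$ when $m=1$.

**Lemma 1.** *Let $M=M(t_+,t_-)$, where $t_-\le t_+$, and $t_+-t_-\le T$ in (P).*

1. *$DM[\mathcal N(q)]=V(t_+)M-MV(t_-)$.*
2. *We have*
$$
\mathcal A_hM=-\iint_{t_-<s<t<t_+}C(t,s)\,M(t_+,t)\,\Theta\big(M(t,s)\big)\,M(s,t_-)\,\mathrm ds\,\mathrm dt. \tag{9}
$$
3. *If $m=1$, then*
$$
\mathcal A_hM=-\frac12\Big(\iint_{[t_-,t_+]^2}C\Big)M+R,\qquad \|R\|\le e^{|\mathrm{Im}\lambda|(t_+-t_-)}\big(e_h+h|\lambda|T\big). \tag{10}
$$

*Proof.* Duhamel's formula gives

$$
DM[p]=\int_{t_-}^{t_+}M(t_+,t)P[p(t)]M(t,t_-)\,\mathrm dt, \tag{11}
$$

$$
\tfrac12D^2M[p,p]=\iint_{s<t}M(t_+,t)P[p(t)]M(t,s)P[p(s)]M(s,t_-)\,\mathrm ds\,\mathrm dt.
$$

1) For $p=\mathcal N(q)$, equation (5) shows that the integrand in (11) is $\partial_t[M(t_+,t)V(t)M(t,t_-)]$.

2) By (3), $\sum_nP[p_n(t)]\,Y\,P[p_n(s)]=-C(t,s)\Theta(Y)$ for every $Y$.

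3) Replacing $\Theta(M(t,s))$ by $M(t,s)$ in (9) gives the main term, because $C$ is symmetric. The replacement error satisfies

$$
\|Y-\Theta(Y)\|\le2\min(\|Y-I\|,\|Y\|).
$$

For $f\ge0$, with all variables restricted to one interval,

$$
\iint_{0<t-s\le h}c_h(t-s)\Big(\int_s^tf\Big)\mathrm ds\,\mathrm dt\le\int_0^hxc_h(x)\,\mathrm dx\int f\le\frac h2\int f .
$$

By (6), the pairs with $t-s\le h$ therefore contribute at most $h\int_{\mathcal W}(|\lambda|+|q|)$ times the exponential in (10). In (P) there are also pairs with $t-s\ge T-h$. Their total weight is at most $h/2$, so they contribute at most $h$ times the exponential. ∎

### B. An Area Law

Let $\lambda$ be real. A *slot* is a region

$$
\Omega=\{(t,z):t_-(z)\le t\le t_+(z),\ 0\le z\le L\}
$$

with deterministic $C^1$ edges, and of width at most $T$ in (P). Let $M_z=M(t_+(z),t_-(z))$ be computed from $q(\cdot,z)$. Along the edges, solve

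$$
U_\pm'=(V+t_\pm'A)\big|_{(t_\pm(z),z)}\,U_\pm,\qquad U_\pm(0)=I.
$$

The holonomy of the Lax pair around the slot, up to distance $z$, is

$$
H(z)=M_0^{-1}U_+(z)^{-1}M_zU_-(z)\in SU(2).
$$

It equals $I$ when there is no noise. Define

$$
v(z)=\epsilon^2\int_0^z\iint_{[t_-(x),t_+(x)]^2}C\ \mathrm ds\,\mathrm dt\,\mathrm dx,
$$

$$
\delta=\epsilon^2L\Big[h\big(1+|\lambda|T+\sqrt{T\mathcal E}\big)+\epsilon T\sqrt{c(0)Lh}\Big], \tag{12}
$$

and write $v=v(L)$. As $h\to0$, we have $\delta=O(\sqrt h)$ and $v\to\epsilon^2\iint_\Omega\chi^2$. In (P), this limit is $\epsilon^2$ times the area of $\Omega$.

**Theorem 1.** *In either setting, the following hold for every input, every slot and all $\epsilon,L>0$.*

1. *$\|\mathrm EH(L)-e^{-v/2}I\|\le\delta$.*
2. *For every integer $k\ge1$, we have $\mathrm E\|H(L)-I\|^{2k}\le k!\,v^k+K_k\delta$, where $K_0=0$ and $K_k=k^2vK_{k-1}+2k4^{k-1}$.*
3. *Suppose that $n$ slots are more than $h$ apart at every $z$, with distances taken modulo $T$ in (P). Give each its own real spectral parameter. Then*
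$$
\Big\|\mathrm E\big[H_1(L)\otimes\cdots\otimes H_n(L)\big]-e^{-\sum_iv_i/2}I\Big\|\le\sum_i\delta_i .
$$

*Proof.* Apply Itô's formula to $H$. By Lemma 1, the noiseless drift of $M_z$ and the terms due to the moving edges cancel against $U_\pm'$. Put $\Phi(t)=M(t,t_-)U_-$. Equations (10) and (11) give

$$
\mathrm dH=-\tfrac12v'H\,\mathrm dz+\widetilde R\,\mathrm dz+\epsilon\sum_nH\,\Xi_n\,\mathrm dW_n,\qquad \Xi_n=\int_{t_-}^{t_+}\Phi^{-1}P[p_n]\Phi\,\mathrm dt. \tag{13}
$$

The factors that multiply $R$ are unitary, so (4) gives $\mathrm E\int_0^L\|\widetilde R\|\,\mathrm dz\le\delta$. The stochastic integral has bounded quadratic variation, and hence mean zero.

1) Taking expectations and solving the resulting linear equation gives

$$
\mathrm EH(L)=e^{-v/2}I+\int_0^Le^{-(v-v(z))/2}\,\mathrm E\widetilde R\,\mathrm dz .
$$

2) Let $y=\frac12\mathrm{tr}\,H\in[-1,1]$ and $Z=2-2y$. Since $H+H^\dagger=2yI$,

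$$
(H-I)^\dagger(H-I)=ZI. \tag{14}
$$

Thus $Z=\|H-I\|^2\le4$.

Let $g(t)$ be the $(1,2)$ entry of $\Phi H\Phi^{-1}$. This matrix lies in $SU(2)$ and has trace $2y$, so $|g|^2\le1-y^2$. Moreover,

$$
\tfrac12\mathrm{tr}(H\Xi_n)=-\mathrm{Re}\int g^*p_n\,\mathrm dt .
$$

Using (3) and $C\ge0$, we obtain

$$
\frac{\mathrm d\langle y\rangle}{\mathrm dz}=\frac{\epsilon^2}2\iint g^*(t)g(s)C(t,s)\,\mathrm ds\,\mathrm dt\le\frac{v'}2(1-y^2).
$$

Hence $\mathrm d\langle Z\rangle\le2v'Z\,\mathrm dz$. By (13), the drift of $Z$ is at most $v'+2\|\widetilde R\|$. Itô's formula for $Z^k$ now gives

$$
\frac{\mathrm d}{\mathrm dz}\mathrm EZ^k\le k^2v'\,\mathrm EZ^{k-1}+2k4^{k-1}\,\mathrm E\|\widetilde R\| .
$$

Since $Z(0)=0$, induction on $k$ yields $\mathrm EZ(z)^k\le k!\,v(z)^k+K_k\delta$ for all $z\le L$.

3) The cross variation of two holonomies is an integral of $C(t,s)$ with $t$ and $s$ in different slots, so it vanishes. The tensor product therefore satisfies an equation like (13), with rate $\sum_iv_i'/2$ and a remainder of norm at most $\sum_i\|\widetilde R_i\|$. The argument of part 1 applies. ∎

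### C. The Input-and-output Relationship

In general, $H$ involves the field along the edges of the slot. When the edges recede to infinity, it involves only the transmitted and received spectra.

**Theorem 2.** *In setting (W), let $\lambda\in\mathbb R$ and $v=\epsilon^2L\iint_{\mathbb R^2}C$. For every input, all $\epsilon,L>0$ and every integer $k\ge1$,*

$$
\big|\mathrm EX(L)-e^{-v/2}X(0)\big|\le\delta, \tag{15}
$$

$$
\Big|\mathrm E\big|X(L)-e^{-v/2}X(0)\big|^2-(1-e^{-v})\Big|\le2\delta, \tag{16}
$$

$$
\mathrm E|X(L)-X(0)|^{2k}\le k!\,v^k+K_k\delta. \tag{17}
$$

*In particular, let $\sigma^2=\epsilon^2L\int\chi^2$ and write $X(L)=e^{-\sigma^2/2}X(0)+\mathbf n$. Then*

$$
\lim_{h\to0}\mathrm E\,\mathbf n=0,\qquad\lim_{h\to0}\mathrm E|\mathbf n|^2=1-e^{-\sigma^2}.
$$

*Proof.* Take $t_\pm=\pm\ell$ with $\ell>T/2$. Then $v$ and $\delta$ do not depend on $\ell$. Almost surely, $q$ and $q_t$ vanish at infinity uniformly in $z\le L$. Hence $U_\pm(L)\to U\triangleq e^{2j\lambda^2LJ}$ as $\ell\to\infty$, and

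$$
e^{-j\lambda\ell J}H(L)e^{j\lambda\ell J}\longrightarrow\widehat H\triangleq S(0)^{-1}U^{-1}S(L)U .
$$

By bounded convergence, parts 1 and 2 of Theorem 1 hold for $\widehat H$.

The first columns of $S(0)\widehat H$ and $S(0)$ are $X(L)$ and $X(0)$. This proves (15), and (14) then gives (17). Both vectors have unit length, so

$$
\mathrm E\big|X(L)-e^{-v/2}X(0)\big|^2=1+e^{-v}-2e^{-v/2}\,\mathrm{Re}\big(X(0)^\dagger\mathrm EX(L)\big).
$$

Inserting (15) proves (16). ∎

In a linear fibre, the ordinary Fourier transform suffers a circular Gaussian error of variance $\sigma^2$, whose absolute moments of order $2k$ are $k!\,\sigma^{2k}$. By (17), the limiting moments in the nonlinear fibre are never larger.

The noise in $b$ alone does depend on the signal [8]. Theorem 2 says that the signal can only redistribute a fixed noise power between $a$ and $b$.

**Corollary 1.** *In setting (W), let the input be random, independent of the noise, and of finite mean energy. Suppose that $x_i=b(\lambda_i,0)$, $i=1,\dots,n$, are independent and uniform on a centred disc of radius $\varrho<1$. Let $y_i=e^{4j\lambda_i^2L}b(\lambda_i,L)$. Whatever the rest of the spectrum contains, the mutual information satisfies*

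$$
\liminf_{h\to0}I(x_1,\dots,x_n;y_1,\dots,y_n)\ge n\ln\frac{\varrho^2}{e\sigma^2}.
$$

*Proof.* Each $x_i$ has differential entropy $\ln(\pi\varrho^2)$. The entropy of the inputs given the outputs is at most $\sum_i\ln(\pi e\,\mathrm E|x_i-y_i|^2)$. Apply (17) with $k=1$ and average over the input. ∎

**Example 1.** Take the values used in [1]: $\epsilon^2=1.339\times10^{-9}$, $L=7000$, and a power of 0.8 mW, so that $\mathcal E/T\approx5.1\times10^{-4}$. Let $T=3000$ (about 9.5 ns), $h=0.03$ (about 0.1 ps), $c(0)\le2$ and $|\lambda|\le0.05$. Then $\epsilon^2LT\approx0.028$, and (12) gives $\delta\le0.003\,\epsilon^2LT$.

## V. The Eigenvalues of $N$-Solitons: A Special Case

### A. The Advection Term

We work in setting (W) with an $N$-soliton input. A superscript $0$ refers to the noiseless solution. Fix disjoint closed discs $\mathcal D_k\subset\mathbb C^+$ centred at the $\zeta_k^0$, and let $\Gamma$ be the union of their boundaries.

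Let $\zeta_k(z)$ be the zero of $a(\cdot,z)$ in $\mathcal D_k$ if there is exactly one, and put $\zeta_k(z)=\zeta_k^0$ otherwise. We shall see that the second case has probability $O(\epsilon^4)$. Define

$$
\Pi(t,\lambda)=\frac{u_1u_2r_1r_2}{a^2}.
$$

When $h\ll\epsilon^2$, the accumulated noise has large energy, so we cannot treat it as a small perturbation of the waveform. The next lemma avoids this by assuming nothing about the size of the signals. It is proved in the Appendix.

**Lemma 2.** *Let $q^0$ be an $N$-soliton and let $q_n\in L^1(\mathbb R)$. Suppose that $a_n\to a^0$ locally uniformly in $\mathbb C^+$. Suppose also that, for each $k$, the norming constant of the zero of $a_n$ in $\mathcal D_k$ tends to $b_k^0$. Then $\int_{\mathcal W}|\Pi_n-\Pi^0|\,\mathrm dt\to0$ for every $\lambda\in\Gamma$.*

**Theorem 3.** *Fix $L$, $\chi$, an $N$-soliton input and an entire function $g$. As $(\epsilon,h)\to(0,0)$ in any manner,*

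$$
\frac{\mathrm Eg(\zeta_k(L))-g(\zeta_k^0)}{\epsilon^2}\longrightarrow\int_0^L\!\!\int\chi(t)^2\operatorname*{Res}_{\lambda=\zeta_k^0}\big[g'(\lambda)\Pi^0(t,\lambda,z)\big]\,\mathrm dt\,\mathrm dz. \tag{18}
$$

*Proof.* The constants below are independent of $h$ and of $\epsilon\le1$. Let $\tau$ be the first $z$ at which

$$
\max_\Gamma|a/a^0-1|=\tfrac12\qquad\text{or}\qquad\max_k|b_k-b_k^0(z)|=1 .
$$

*1) Derivative bounds.* The equations for $u$ and $r$ have contractive propagators, forwards and backwards in $t$ respectively. By Duhamel's formula, every $q$-derivative of $u$ and $r$ has norm at most one as a multilinear map on $L^1$. Cauchy's estimates then bound all mixed derivatives in $(q,\lambda)$ on compact subsets of $\mathbb C^+$, independently of $q$.

Before $\tau$, Rouché's theorem gives one simple zero in each disc, and

$$
g(\zeta_k)-g(\zeta_k^0)=-\frac1{2\pi j}\oint_{\partial\mathcal D_k}g'(\lambda)\ln\frac a{a^0}\,\mathrm d\lambda. \tag{19}
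$$

Thus $\zeta_k$ has bounded derivatives on $L^1$.

The minimum modulus principle for $a/(\lambda-\zeta_k)$ bounds $|a'(\zeta_k)|$ from below. On the other hand, (7), (8) and Cauchy's estimate give

$$
|a'(\zeta_k)|\le(1+|b_k|)\,|r(0,\zeta_k)|/\beta_k .
$$

Hence $|r(0,\zeta_k)|$ is bounded from below. It follows that $b_k=(r^\dagger u/|r|^2)(0,\zeta_k)$ also has bounded derivatives before $\tau$.

*2) Concentration.* A bounded bilinear form on $L^1$ has a bounded kernel, and $\iint C\le T$. By (3), the advection terms and quadratic variation rates of $a$ and $b_k$ are therefore $O(\epsilon^2)$ before $\tau$.

The Burkholder–Davis–Gundy inequality and the mean value inequality in $\lambda$ now give, for every compact $\mathcal K\subset\mathbb C^+$,

$$
\mathrm E\sup_{z\le L\wedge\tau}\ \max_{\mathcal K}|a-a^0|^4=O(\epsilon^4).
$$

The same bound holds for $\zeta_k-\zeta_k^0$ by (19). It then holds for $b_k-b_k^0$ by Gronwall's inequality, since the noiseless drift of $b_k$ is $-4j\zeta_k^2b_k$. Consequently $\Pr(\tau\le L)=O(\epsilon^4)$, and we may replace $L$ by $L\wedge\tau$ on the left of (18).

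*3) The drift.* We have

$$
a=e^{j\lambda T}\det\big(M(T/2,-T/2)\,u(-T/2),\ r(T/2)\big).
$$

Only the transfer matrix in this formula depends on $q|_{\mathcal W}$. So (10) gives, uniformly on $\Gamma$,

$$
\mathcal A_ha=-\tfrac12\Big(\iint C\Big)a+O(e_h).
$$

Equation (11) gives $Da[p]=\int(u_2r_2\,p+u_1r_1\,p^*)\,\mathrm dt$. By (3),

$$
\tfrac12\sum_n(Da[p_n])^2=\int\chi u_2r_2\,\big[c_h*(\chi u_1r_1)\big]\,\mathrm dt=\int\chi^2u_1u_2r_1r_2\,\mathrm dt+O(e_h).
$$

The last step uses $\|c_h*f-f\|_1\le h\|f'\|_1$ and $|\partial_t(\chi u_1r_1)|=O(1+|q|)$ on $\mathcal W$. Before $\tau$, the chain rule therefore gives

$$
\mathcal A_h\ln(a/a^0)=-\tfrac12\iint C-\int\chi^2\Pi\,\mathrm dt+O(e_h).
$$

The first term does not depend on $\lambda$, so it drops out of (19). The noiseless flow preserves $\zeta_k$. Hence

$$
\frac{\mathrm Eg(\zeta_k(L\wedge\tau))-g(\zeta_k^0)}{\epsilon^2}=\mathrm E\int_0^{L\wedge\tau}\Big[\frac1{2\pi j}\oint_{\partial\mathcal D_k}g'\!\int\chi^2\Pi\,\mathrm dt\,\mathrm d\lambda+O(e_h)\Big]\mathrm dz. \tag{20}
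$$

By (4), $\mathrm Ee_h\to0$. For each $z$ and each $\lambda\in\Gamma$, step 2 and Lemma 2 show that $\int\chi^2\Pi\to\int\chi^2\Pi^0$ in probability. Since $\Pi$ is bounded on $\Gamma$ before $\tau$, bounded convergence proves (18). ∎

### B. Comparison with the Reduced Soliton Model

Taking $g(\lambda)=\lambda$ in Theorem 3, the leading drift of $\zeta_k$ is $\epsilon^2\mu_k(z)$, where

$$
\mu_k=\int\chi^2\operatorname*{Res}_{\lambda=\zeta_k^0}\Pi^0\,\mathrm dt .
$$

**Corollary 2.** *For every $N$-soliton, $\sum_k\mu_k$ is purely imaginary, and $0\le\sum_k\mathrm{Im}\,\mu_k<N/2$. For a soliton with eigenvalue $\alpha+j\beta$ and centre $T_0$,*

$$
\mu=\frac{j\beta}4\int\chi^2(2s^2-s^4)\,\mathrm dt,\qquad s=\operatorname{sech}\big(2\beta(t-T_0)\big).
$$

*As the window widens, so that $\chi\to1$ pointwise, $\mu\to j/3$.*

*Proof.* We drop the superscript. For real $\lambda$ we have $|\det(u,r)|=1$, so (7) forces $u=a\,(r_2^*,-r_1^*)^{\mathrm T}$. Hence $\Pi=-w(1-w)$ on $\mathbb R$, where $w=|u_2|^2$. The function $\Pi$ is rational and $O(|\lambda|^{-2})$. The residue theorem gives

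$$
\sum_k\mu_k=\frac j{2\pi}\iint\chi^2\,w(1-w)\,\mathrm d\lambda\,\mathrm dt. \tag{21}
$$

The equation for $u$ gives $\partial_t(u^\dagger\partial_\lambda u)=2jw$ for real $\lambda$. Integrating in $t$, we find

$$
\int w\,\mathrm dt=\frac{a'}{2ja}=\sum_k\frac{\beta_k}{|\lambda-\zeta_k|^2}.
$$

Thus $\iint w=\pi N$. Since $\iint w^2>0$, equation (21) proves the first claim.

For $q=2\beta\operatorname{sech}(2\beta t)$, substitution verifies that

$$
u=\frac{\big(\lambda-j\beta\tanh(2\beta t),\ -j\beta\operatorname{sech}(2\beta t)\big)^{\mathrm T}}{\lambda+j\beta}.
$$

After shifts in time, frequency and phase, a general soliton has

$$
\Pi=-\frac{\beta^2s^2}{(\lambda-\alpha)^2+\beta^2}+\frac{\beta^4s^4}{((\lambda-\alpha)^2+\beta^2)^2}. \tag{22}
$$

The residue at $\alpha+j\beta$ is $j\beta(2s^2-s^4)/4$. Finally, $\int s^2\,\mathrm dt=1/\beta$ and $\int s^4\,\mathrm dt=2/(3\beta)$. ∎

The first term of (22) contributes $1/2$, the value in the reduced model of [1], [4]. The second contributes $-1/6$. The reduced model confines the signal to the soliton family, whereas the eigenvalue measured by an NFT receiver also responds to radiation at the same order $\epsilon^2$.

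This affects the spectral amplitude noise of [1], which can be written as

$$
N(L)=4\,\mathrm{Im}\int_0^L\big(\zeta(z)^2-\zeta(0)^2\big)\,\mathrm dz .
$$

By (22), the residue of $2(\lambda-\alpha)\Pi$ is $-\beta^2s^2$, which is real. Apply Theorem 3 with $g=\lambda^2$ and integrate over the distance, as the uniform bound from (20) permits. Widening the window afterwards gives

$$
\epsilon^{-2}\,\mathrm EN(L)\to\tfrac43\alpha L^2 .
$$

The corresponding value for the reduced model is $2\alpha L^2$ [1, Theorem 4].

## VI. Discussions

### A. Uniqueness of the Law

One might hope for a similar law for $Q^{(c)}$, $\ln|Q^{(c)}|$ or $|b|^2$. The next theorem excludes this. We regard $(a,b)$ as a point of the unit sphere $S^3\subset\mathbb R^4$.

**Theorem 4.** *In setting (W), fix $\lambda\in\mathbb R$, and let $f$ be smooth on a connected open set $O\subset S^3$. Consider the Schwartz signals $q$ with $(a,b)\in O$. The limit $\lim_{h\to0}\mathcal A_h[f(a,b)]$ depends on $q$ only through $(a(\lambda),b(\lambda))$ if and only if $f$ is the restriction of an affine function on $\mathbb R^4$.*

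*Proof.* We may take $f$ real. Identify $(a,b)$ with $S$. Let $\Phi$ solve $\Phi_t=A\Phi$ with $\Phi\sim e^{-j\lambda tJ}$ at $-\infty$. Put

$$
\omega_1=P[1],\qquad\omega_2=P[j],\qquad\omega_3=jJ,\qquad\xi_i(t)=S\,\Phi(t)^{-1}\omega_i\Phi(t).
$$

The $\xi_i(t)$ form an orthonormal tangent frame at $S$. By (11) and (10),

$$
DS[p]=\int(\xi_1\,\mathrm{Re}\,p+\xi_2\,\mathrm{Im}\,p)\,\mathrm dt,\qquad \mathcal A_hS\to-\tfrac12\Big(\int\chi^2\Big)S .
$$

Extend $f$ smoothly to a neighbourhood in $\mathbb R^4$. For a unit tangent vector $\xi$, its spherical Hessian is $\mathrm{Hess}f(\xi,\xi)=D^2f[\xi,\xi]-Df[S]$. The chain rule gives

$$
\lim_{h\to0}\mathcal A_h[f(S)]=\frac14\int\chi^2\big[\mathrm{tr}\,\mathrm{Hess}f-\mathrm{Hess}f(\xi_3(t),\xi_3(t))\big]\,\mathrm dt, \tag{23}
$$

with the Hessian evaluated at $S$. For affine $f$, the Hessian is a multiple of the metric, so (23) depends only on $S$.

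For the converse, observe that $\widetilde\Phi=e^{j\lambda tJ}\Phi$ solves $\widetilde\Phi_t=P[qe^{2j\lambda t}]\widetilde\Phi$. Every element of $SU(2)$ has an Euler decomposition $e^{x_1\omega_1}e^{x_2\omega_2}e^{x_3\omega_1}$. Three smooth pulses can thus steer $\widetilde\Phi$ anywhere within an arbitrarily short time.

Place such pulses within $\eta$ of each end of $\mathcal W$, with $q=0$ in between. The first group makes $\xi_3$ equal to any prescribed unit tangent vector $\xi$ throughout the gap. The second produces the prescribed $S$. Letting $\eta\to0$ in (23) shows that $\mathrm{Hess}f(\xi,\xi)$ is independent of $\xi$.

Hence $\mathrm{Hess}f$ equals a function $\psi$ times the metric. On $S^3$ we have

$$
\mathrm{div}\,\mathrm{Hess}f=\mathrm d(\mathrm{tr}\,\mathrm{Hess}f)+2\,\mathrm df .
$$

This gives $\mathrm d\psi=-\mathrm df$, so $\psi=f_0-f$ for a constant $f_0$. Along every great circle, $(f-f_0)''=-(f-f_0)$. Near any point, $f-f_0$ therefore agrees with the linear function having the same value and gradient there. Since $O$ is connected, this linear function is the same throughout $O$. ∎

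### B. Dual Polarisation

For $m\ge2$, equation (2) is the Manakov system, and $m=2$ describes two polarisations. Now $\Theta(I)$ is no longer scalar:

$$
\Theta(I)=\frac{m+1}2I+\frac{m-1}2J .
$$

Since $J$ is also the coefficient of $-j\lambda$ in $A$, the extra term acts as a shift of the spectral parameter. Let $\Delta(\lambda,z)=\mathrm{tr}\,M(T/2,-T/2)$ be the Floquet discriminant, which is conserved when there is no noise.

**Theorem 5.** *In setting (P), for every $m\ge1$, every input and all $\epsilon,L>0$,*

$$
\mathrm E\Delta(\lambda,L)=e^{-(m+1)\epsilon^2LT/4}\,\Delta\Big(\lambda-j\frac{(m-1)\epsilon^2L}4,\ 0\Big)+O(\sqrt h)
$$

*as $h\to0$, locally uniformly in $\lambda\in\mathbb C$.*

*Proof.* Lemma 1 and the periodicity of $V$ give $D\Delta[\mathcal N(q)]=0$.

In (9), the values of $s$ within $h$ of an endpoint contribute $O(h)$ by (6). For the other $s$, the integral of $C$ over $t>s$ is $1/2$. There we replace $\Theta(Y)$ by $Y\Theta(I)$, where $Y=M(t,s)$, at a cost of at most $2m\|Y-I\|$. As in Lemma 1, this gives

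$$
\mathcal A_h\Delta=-\frac12\int_{\mathcal W}\mathrm{tr}\big[M(T/2,s)\,\Theta(I)\,M(s,-T/2)\big]\,\mathrm ds+O(e_h).
$$

Duhamel's formula also gives

$$
\partial_\lambda\Delta=-j\int_{\mathcal W}\mathrm{tr}\big[M(T/2,s)\,J\,M(s,-T/2)\big]\,\mathrm ds .
$$

With $\gamma_1=(m+1)\epsilon^2T/4$ and $\gamma_2=(m-1)\epsilon^2/4$, we obtain

$$
\epsilon^2\mathcal A_h\Delta=-\gamma_1\Delta-j\gamma_2\,\partial_\lambda\Delta+O(e_h).
$$

The process $e^{-\gamma_1(L-z)}\Delta(\lambda-j\gamma_2(L-z),z)$ therefore has drift $O(e_h)$. Its quadratic variation is bounded by (6) and (11). Compare its means at $z=0$ and $z=L$, and use (4). ∎

## VII. Conclusions

For windowed noise in the white noise limit, the scattering vector passes through the fibre with a gain and a noise power that do not depend on the signal. The law holds at every power, distance and noise level, and among smooth functions of $(a,b)$ only the affine ones have a drift determined by $(a,b)$. The same calculation gives the weak noise bias of $N$-soliton eigenvalues at a fixed distance. For a soliton in a wide window, the advection term is $\epsilon^2/3$.

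We have not obtained the full conditional distribution of the output, or the correlations between different spectral parameters within one slot. Those correlations are the natural next step towards a capacity analysis.

## Appendix: Proof of Lemma 2

We adapt the usual uniqueness argument for a Riemann–Hilbert problem. Let $\Psi_n=(u_n,r_n)$, $\Psi^0=(u^0,r^0)$ and $F_n=\Psi_n(\Psi^0)^{-1}$.

*1) Limits at a fixed time.* Fix $t$. By (7) and Montel's theorem, every subsequence of $\Psi_n(t,\cdot)$ has a further subsequence that converges locally uniformly in $\mathbb C^+$. Its limit $\Psi$ has columns of length at most one, and $\det\Psi=a^0$.

The zero of $a_n$ in $\mathcal D_k$ tends to $\zeta_k^0$. Passing to the limit in (8) shows that $\Psi(\zeta_k^0)$ annihilates $(1,-b_k^0e^{2j\zeta_k^0t})^{\mathrm T}$. This vector spans the kernel of $\Psi^0(\zeta_k^0)$, which is the range of the adjugate $\mathrm{adj}\,\Psi^0(\zeta_k^0)$. Therefore

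$$
F=\Psi\,\mathrm{adj}(\Psi^0)/a^0
$$

has no poles. It is bounded and analytic in $\mathbb C^+$, and $\det F=1$.

Almost everywhere on $\mathbb R$, the boundary values of $\Psi$ and $\Psi^0$ have columns of length at most one and determinant of modulus one. By the equality case of Hadamard's inequality they are unitary, and hence so is $F$.

Apply the maximum principle to $F$ and to $F^{-1}=\mathrm{adj}\,F$. Both have norm at most one in $\mathbb C^+$, so $F$ is unitary there. Then $F^\dagger=F^{-1}$ is both analytic and antianalytic. Thus $F$ is a constant matrix in $SU(2)$.

It follows that for every $t$, and all $\lambda,\lambda'\in\mathbb C^+$ other than the $\zeta_k^0$,

$$
F_n(t,\lambda)-F_n(t,\lambda')\to0,\qquad\mathrm{dist}\big(F_n(t,\lambda),SU(2)\big)\to0. \tag{24}
$$

At each such $\lambda$, the matrices $F_n$ are bounded uniformly in $n$ and $t$ by (7).

*2) The limits are diagonal.* Fix $\lambda\in\Gamma$. For large $\eta$ we have $u_n(t,j\eta)=F_n(t,j\eta)u^0(t,j\eta)$. The last bound in (7), together with (24) and bounded convergence, gives

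$$
\limsup_n\big\|(F_n)_{21}(\cdot,\lambda)\big\|_{L^2(\mathcal W)}\le\frac1{2\sqrt\eta}+K\big\|u^0(\cdot,j\eta)-(1,0)^{\mathrm T}\big\|_{L^2(\mathcal W)},
$$

where $K$ does not depend on $\eta$. The right side tends to zero as $\eta\to\infty$.

Combined with (24), this shows that the distance from $F_n(t,\lambda)$ to the group $\{e^{j\theta J}:\theta\in\mathbb R\}$ tends to zero in measure on $\mathcal W$. Multiplying $\Psi^0$ on the left by $e^{j\theta J}$ does not change the product of its four entries. Hence $\Pi_n\to\Pi^0$ in measure. For large $n$ these functions are uniformly bounded, so they also converge in $L^1(\mathcal W)$. ∎
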